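# Positive Hessian Sketching Below the Fold: A Factor of Four and an Exponential Worker Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Hessian sketching, each of $q$ workers filters an $m\times m$ sketched Hessian and a server averages their directions. When $m$ is below the fold threshold $d_2(\lambda)$, every stable shifted inverse is biased. Finite-time Hessian sketching (FT) was recently shown to reduce this bias on outlying eigenvalues while keeping every worker positive semidefinite. We ask how much any rule can achieve under that positivity constraint. For proportional Gaussian sketches of a Hessian whose spectrum fills an interval, we consider all nonnegative weightings of the sketched eigenvectors that can be computed from the pooled sketched eigenvalues. We determine the best preconditioned condition number to within an additive one, and exactly under an explicit condition, at every exponential growth rate of $q$. With subexponentially many workers, no rule improves on the best shifted inverse by more than a factor of four. The constant is sharp, and FT attains it. Exact recovery of the Newton direction becomes possible at the sharp threshold
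$$\log q=\frac12\int_\lambda^{\lambda^\dagger}\frac{d_2(\kappa)-m}{\kappa}\,d\kappa+o(m),\qquad\text{where }\lambda^\dagger>\lambda\text{ solves }\int_\lambda^{\lambda^\dagger}\{d_2(\kappa)-m\}\,d\kappa=0 .$$
The missing part of the inverse Hessian is carried by the bottom eigenvectors of exponentially rare workers.

## 1 Introduction

A Newton step for a regularized convex objective requires $A^{-1}g$, where $g$ is the gradient, $A=H+\lambda I$, and the Hessian $H$ has eigenvalues $h_1\le\dots\le h_d$. In parallel Hessian sketching, worker $j$ compresses $H$ to $B_j=S_jHS_j^\top$ with a Gaussian $S_j\in\mathbb R^{m\times d}$. It returns $S_j^\top\phi(B_j)S_jg$ for a scalar filter $\phi$, and the server averages (Romanov et al., 2025). The usual filter is the shifted inverse $1/(b+\alpha)$, called an *endpoint*.

Write $d_k(\kappa)=\sum_i\{h_i/(h_i+\kappa)\}^k$. Anonymous (2026) shows that no stable endpoint has the Newton direction as its mean when $m<d_2(\lambda)$. That paper proposes the FT filter
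$$\phi_{\nu,t}(b)=\int_0^te^{-(b-\nu)y}\,dy ,$$
which is positive for every level $\nu$. It proves that FT has a smaller order of bias for gradients supported on a few outlying eigenvalues.

Positivity is attractive because no worker can then return an ascent direction. We ask what it costs. Since later iterates need not keep the gradient on a few eigenvalues, we judge an averaged operator $M$ on all gradients, through
$$\mathcal K(M)=\operatorname{cond}\big(A^{1/2}MA^{1/2}\big),$$
with $\mathcal K=\infty$ for singular $M$. On a quadratic, the relative objective gap after the best step along $Mg$ is called the *ray loss*. By the Kantorovich inequality, its maximum over $g$ is $\{(\mathcal K-1)/(\mathcal K+1)\}^2$. For large $\mathcal K$, the guaranteed number of synchronization rounds is therefore proportional to $\mathcal K$.

**Contributions.**

- **The best positive rule.** We prove an explicit lower bound on $\mathcal K$ and match it to within one (Theorem 3.3). The bound applies to the realized average. It allows weights that depend on all workers' spectra, and selection among candidates on the same worker pool.
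- **A factor of four.** For $q=e^{o(m)}$, the gain over the best endpoint is at most four. FT is optimal to within one among all positive rules, and its gain can approach four (Corollary 3.4).
- **A sharp worker threshold.** Positive rules recover $A^{-1}$ below the fold if and only if $m^{-1}\log q$ reaches an explicit constant (Theorem 3.5).
- **A rule that attains the threshold.** An endpoint plus a soft minimum over the workers' bottom eigenvectors realizes the *unstable* branch of the sketching fixed-point equation (Theorem 4.1).

## 2 Related Work

Shift corrections remove the bias of averaged Newton directions when $m>d_1(\lambda)$ (Dereziński et al., 2020; Romanov et al., 2025), and the negative branch of LeJeune et al. (2024) extends this to $m>d_2(\lambda)$. Other corrections reweight workers by determinants (Dereziński & Mahoney, 2019) or use methods from functional estimation (Liu & Schäfer, 2026). The closest work is Anonymous (2026), which adapts the filter of Zhao (2026) and supplies our setting. Its lower bounds concern the limiting means of fixed endpoints and their positive mixtures. It gives no floor for general positive filters, and its theory excludes near-edge shifts and same-pool selection.

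On the random-matrix side, Ledoit & Péché (2011) give the eigenvector overlaps of a typical sample covariance matrix. The large deviations of its extreme eigenvalues were derived by Maillard (2021) and proved by Husson & McKenna (2023), whose rate function we import. Biroli & Guionnet (2019) treat eigenvector deviations under a rank-one spike. For deformed GOE and GUE matrices, Le Doussal (2025) uses replicas to express the profile of an atypical extreme eigenvector through the two branches of the Stieltjes transform. Theorem 4.1 contains a rigorous, coordinatewise, sample-covariance counterpart of that formula. Our lower bound needs a further ingredient, which is control of every eigenvector conditionally on the entire spectrum.

## 3 Theory

**Standing assumptions.** (A1) $d/m\to\gamma\in(1,\infty)$. The eigenvalues of $H$ lie in $[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1$, with $h_1\to\theta_0$ and $h_d\to\theta_1$. Their empirical law converges to $\tau$. (A2) The sketches are independent, with iid $N(0,1/m)$ entries. (A3) The problem is below the fold: $0<\lambda<\mu_0$, with $\mu_0$ defined next. (A4) $\operatorname{supp}\tau=[\theta_0,\theta_1]$.

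Section 3.1 does not use (A4), so it allows spectral gaps and an outlying head. All later statements assume (A1)–(A4). By rotation invariance we take $H$ diagonal. Proofs are in Appendices B–D.

### 3.1 The steepest positive response

Put
$$D_k(\kappa)=\gamma\int\Big(\frac h{h+\kappa}\Big)^kd\tau(h),\qquad \ell(\kappa)=\kappa\{1-D_1(\kappa)\},\qquad \ell'=1-D_2 .$$
The fold $\mu_0$ solves $D_2(\mu_0)=1$, and $a_-=-\ell(\mu_0)>0$ is the lower edge of the limiting sketched spectrum.

For a fixed bounded continuous filter, $\mathbb E\,S^\top\phi(B)S$ is asymptotically a function $\eta_\phi(H)$ (Theorem A.1). We call $\eta_\phi$ the *response*. Stable endpoints have responses $1/(\theta+\kappa)$ with $\kappa>\mu_0$. The infimum of their limiting condition numbers is
$$K_{\rm end}=\frac{s(\theta_1)}{s(\theta_0)},\qquad s(\theta)=\frac{\theta+\lambda}{\theta+\mu_0}.$$
These responses decay too slowly to match $1/(\theta+\lambda)$. The first result shows how much faster a positive filter can decay.

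**Proposition 3.1 (Steepest positive response).** *Assume (A1)–(A3).*

*(i) For every bounded continuous $\phi\ge0$ and every $\theta\in[\theta_0,\theta_1]$,*
$$\eta_\phi(\theta)\ge\Big(\frac{\theta_0+\mu_0}{\theta+\mu_0}\Big)^2\eta_\phi(\theta_0).$$

*(ii) For every $c\ge0$, the function $(\theta+\mu_0)^{-1}+c(\theta+\mu_0)^{-2}$ is a uniform limit of FT responses on $[\theta_0,\theta_1]$. Letting $c\to\infty$ shows that (i) is sharp.*

The extremal response $(\theta+\mu_0)^{-2}$ arises when the filter concentrates at $a_-$. The steepest positive worker thus keeps only the eigenvectors with the *smallest* sketched eigenvalues.

Choosing the best filter for the current gradient in every round does not avoid the bound.

**Corollary 3.2 (Greedy retuning).** *Let $\theta$ be a limit of eigenvalues of $H$, and suppose*
$$K=\frac{s(\theta)\{1-s(\theta)\}}{s(\theta_0)\{1-s(\theta_0)\}}>1 .$$
*Consider the limiting mean iteration on a quadratic. Start from a gradient whose Newton energy $g^\top A^{-1}g$ is split between $\theta_0$ and $\theta$ in the ratio $K:1$. Every nonnegative filter has ray loss at least $\{(K-1)/(K+1)\}^2$. A step that attains this loss reproduces the ratio $K:1$.*

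### 3.2 The best positive rule at each worker count

Let $(b_{jk},y_{jk})$ be the eigenpairs of $B_j$, and let $z_{jk}=S_j^\top y_{jk}$ be the lifted eigenvectors. A *positive rule* is an operator
$$M=\sum_{j\le q}\sum_{k\le m}c_{jk}\,z_{jk}z_{jk}^\top ,\qquad c_{jk}\ge0, \tag{1}$$
whose weights are measurable functions of all $qm$ sketched eigenvalues. These functions may depend on $d$, $H$, $\lambda$ and $g$. The class contains every nonnegative filter, every such filter tuned on the pooled spectra, and every nonnegative spectral reweighting of the workers.

The function $-\ell$ is strictly concave. It starts at zero, peaks at $\mu_0$, and tends to $-\infty$. For $0<x\le a_-$, the equation $\ell(\kappa)=-x$ therefore has an unstable root $\kappa_-(x)\le\mu_0$ and a stable root $\kappa_+(x)\ge\mu_0$. Define
$$Q_x(\theta)=\{\theta+\kappa_-(x)\}\{\theta+\kappa_+(x)\},\qquad r_x(\theta)=\frac{\theta+\lambda}{Q_x(\theta)},\qquad K(x)=\max_{\theta\in[\theta_0,\theta_1]}\frac{r_x(\theta)}{r_x(\theta_0)},$$
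and
$$I(x)=\frac12\int_x^{a_-}\Big\{\frac1{\kappa_-(y)}-\frac1{\kappa_+(y)}\Big\}dy=\frac12\int_{\kappa_-(x)}^{\kappa_+(x)}\frac{D_2(\kappa)-1}{\kappa}\,d\kappa . \tag{2}$$
The second form follows by substituting $y=-\ell(\kappa)$ on each branch. The function $I$ decreases continuously from $\infty$ to $0$. Let $x_\rho$ solve $I(x_\rho)=\rho$.

**Theorem 3.3 (Optimal positive rules).** *Let $m^{-1}\log q\to\rho\in[0,\infty)$.*

*(i) Every positive rule satisfies*
$$\mathcal K(M)\ge K(x_\rho)-o_P(1).$$
*The same bound holds for the minimum of $\mathcal K$ over any $e^{o(m)}$ positive rules evaluated on the same sketches.*

*(ii) If $q/\log m\to\infty$, some positive rule satisfies $\mathcal K(M)\le K(x_\rho)+1+o_P(1)$. The additive one can be dropped when $r_{x_\rho}(\theta_1)\ge r_{x_\rho}(\theta_0)$. For $\rho=0$, the rule can be taken to be FT with deterministic parameters.*

Part (i) covers the retuned method of Anonymous (2026), which builds at most 300 candidates from the pooled eigenvalues and scores them on the same sketches.

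**Corollary 3.4 (A factor of four).** *If $q=e^{o(m)}$, every positive rule has $\mathcal K(M)\ge K_{\rm end}/4$ with probability tending to one. The number four cannot be replaced by a smaller constant, even for FT.*

**Why four.** The best endpoint multiplies the Newton coordinate at $\theta$ by $s(\theta)\in(0,1)$. The steepest positive filter multiplies it, up to scale, by $s(1-s)$. The map $s\mapsto s(1-s)$ barely changes the smallest values and lowers the largest from about $1$ to $1/4$.

For fixed filters without (A4), Proposition 3.1 bounds the gain by $1/[s(\theta)\{1-s(\theta)\}]$ at every eigenvalue limit $\theta$. Under weak regularization, a much larger gain thus requires a spectrum that avoids the scale $\mu_0$.

### 3.3 The worker threshold for exact recovery

Let $\lambda^\dagger>\mu_0$ solve $\ell(\lambda^\dagger)=\ell(\lambda)$. This is the equal-area condition $\int_\lambda^{\lambda^\dagger}(D_2-1)\,d\kappa=0$. Put
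$$\rho_*=I(-\ell(\lambda))=\frac12\int_\lambda^{\lambda^\dagger}\frac{D_2(\kappa)-1}{\kappa}\,d\kappa>0 .$$

**Theorem 3.5 (Sharp worker threshold).** *Let $m^{-1}\log q\to\rho\in[0,\infty)$.*

*(i) If $\rho<\rho_*$, there is $\delta>0$ such that every positive rule has $\mathcal K(M)\ge1+\delta$ with probability tending to one.*

*(ii) If $\rho\ge\rho_*$, some positive rule satisfies $\|M-A^{-1}\|\to0$ in probability, in operator norm.*

For example, take $\gamma=16$ and $\lambda=3/4$, and let $\tau$ concentrate at one, as in the tail of the two-spike model of Anonymous (2026). Then $\lambda^\dagger\to57/7$ and $\rho_*$ tends to about $0.96$.

**Remark 3.6 (Signed weights).** The exponential cost is due to positivity. The endpoint responses $1/(\theta+\kappa_+(x))$, $0<x<a_-$, span a dense subspace of $C[\theta_0,\theta_1]$, because a measure that annihilates them has zero Stieltjes transform. By Lemma B.1, signed combinations of endpoints therefore recover $A^{-1}$ as soon as $q/\log m\to\infty$.

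## 4 Edge-Corrected Hessian Sketching

Fix $x\in(0,a_-)$, abbreviate $\kappa_\pm=\kappa_\pm(x)$, and put
$$\phi_x(b)=\frac1{\max(b,a_-)-x},\qquad t=\frac m2\Big(\frac1{\kappa_-}-\frac1{\kappa_+}\Big).$$
Let $b_{j1}$ be the smallest eigenvalue of $B_j$. Define
$$M_x^{\rm end}=\frac1q\sum_jS_j^\top\phi_x(B_j)S_j,\qquad M_x^{\rm edge}=2t\,\frac{\sum_je^{-tb_{j1}}z_{j1}z_{j1}^\top}{\sum_je^{-tb_{j1}}}. \tag{3}$$
The first operator is a guarded endpoint with shift $-x$. The second is a soft minimum over the workers' bottom eigenvectors. To apply both to $g$, each worker sends two vectors and one scalar.

**Theorem 4.1 (Realizing the unstable branch).** *If $\liminf m^{-1}\log q>I(x)$, then, in probability and in operator norm,*
$$M_x^{\rm end}-(H+\kappa_+I)^{-1}\to0,\qquad M_x^{\rm edge}-\big\{(H+\kappa_-I)^{-1}-(H+\kappa_+I)^{-1}\big\}\to0 .$$

**Interpretation.** Take $x=-\ell(\lambda)$. The endpoint then uses the classical debiasing shift $\lambda\{1-D_1(\lambda)\}$. Below the fold, this shift produces the regularization $\lambda^\dagger$ instead of $\lambda$. The edge term supplies exactly the difference, so $M_x^{\rm end}+M_x^{\rm edge}-A^{-1}\to0$. Its weight comes from the workers whose smallest eigenvalue has fallen to the pole $x$. They make up a fraction of about $e^{-m\rho_*}$ of the pool.

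The parameters in (3) depend on $\tau$. The rule establishes the threshold and is not meant for use at large $m$.

## 5 Conclusion

Below the fold and without spectral gaps, FT already extracts essentially all that a positive rule can extract from subexponentially many workers. That is at most a fourfold improvement in condition number over the best endpoint. Further progress within this class comes from rare sketches, and exact recovery takes $e^{m\rho_*+o(m)}$ workers. Methods that aim higher at moderate $q$ need signed weights or must otherwise leave the class (1).

## A Imported Results

The first statement combines the Marchenko–Pastur law with the equivalent of LeJeune et al. (2024), in the form given in Lemmas D.2–D.3 of Anonymous (2026). The continuity assertion is due to Silverstein & Choi (1995).

**Theorem A.1 (Imported: mean responses).** *Assume (A1)–(A2). The spectral distribution of $B=SHS^\top$ converges to a law $\mu_B$ with lower edge $a_-$. Its Stieltjes transform $v$ satisfies*
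$$\zeta=-\frac1{v(\zeta)}+\gamma\int\frac{h\,d\tau(h)}{1+hv(\zeta)}\qquad(\operatorname{Im}\zeta>0).$$
*It extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$, and $v(x)=1/\kappa_+(x)$ for $0<x\le a_-$.*

*For $\theta\ge0$, the function $v/(1+\theta v)$ is the Stieltjes transform of a probability measure $\omega_\theta$ on $[a_-,\infty)$. For bounded continuous $\phi$, the matrix $\mathbb E\,S^\top\phi(B)S$ is diagonal. Its $i$th entry converges to $\eta_\phi(\theta)=\int\phi\,d\omega_\theta$ along any sequence with $h_i\to\theta$.*

The function $\eta_\phi$ is continuous, so a subsequence argument gives $\|\mathbb E\,S^\top\phi(B)S-\eta_\phi(H)\|\to0$.

**Theorem A.2 (Imported: Husson & McKenna, 2023, Theorem 2.13).** *Under (A1), (A2) and (A4), $\lambda_{\min}(B)$ satisfies a large deviation principle at speed $m$. The good rate function is $I$ of (2) on $(0,a_-]$, and is infinite elsewhere.*

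To obtain this form, apply their theorem with $(N,M,\Gamma)=(m,d,-(d/m)H)$. Their function $H_\rho(y)$ is then $\ell(1/y)$, and their two branches are $1/\kappa_\pm$. The model is nondegenerate because $\gamma>1$.

## B Fixed Filters

**Proof of Proposition 3.1.** *Step 1: comparison of the measures.* For $\operatorname{Im}\zeta>0$, put $\psi=-1/v(\zeta)$. Taking imaginary parts in Theorem A.1 gives
$$\operatorname{Im}\zeta=\operatorname{Im}\psi\,\Big\{1-\gamma\int\frac{h^2}{|h-\psi|^2}\,d\tau\Big\},$$
so the expression in braces is positive. If $|\psi-\theta_0|\le\theta_0+\mu_0$, then $|h-\psi|\le h+\mu_0$ on $\operatorname{supp}\tau$, which contradicts $D_2(\mu_0)=1$. Hence, for $\theta\ge\theta_0$,
$$\frac{|\theta-\psi|}{|\theta_0-\psi|}\le1+\frac{\theta-\theta_0}{\theta_0+\mu_0}=\frac{\theta+\mu_0}{\theta_0+\mu_0}.$$
The Stieltjes transform of $\omega_\theta$ is $1/(\theta-\psi)$, with imaginary part $\operatorname{Im}\psi/|\theta-\psi|^2$. Stieltjes inversion gives $\omega_\theta\ge\{(\theta_0+\mu_0)/(\theta+\mu_0)\}^2\omega_{\theta_0}$, which proves (i).

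*Step 2: choice of FT parameters.* For $t=n$, the integral $\int\phi_{\nu,n}\,d\mu_B$ is at most $v(a_-)=1/\mu_0$ at $\nu=a_-$. It increases continuously to infinity with $\nu$. Choose $\nu_n\ge a_-$ at which it equals $1/\mu_0+c/\mu_0^2$. For each fixed $\nu>a_-$ the integral diverges as $n\to\infty$, so $\nu_n\to a_-$. Thus
$$e_n(b)=\phi_{\nu_n,n}(b)-\frac1{b-a_-}\longrightarrow0$$
uniformly on $[a_-+\epsilon,\infty)$, for every $\epsilon>0$.

*Step 3: the limiting response.* The signed measures $e_n\mu_B$ have mass $c/\mu_0^2$ and bounded total variation, and they concentrate at $a_-$. Near $a_-$, Stieltjes inversion gives $d\omega_\theta=|1+\theta v|^{-2}d\mu_B$. This density tends to $\mu_0^2/(\theta+\mu_0)^2$ at $a_-$, uniformly in $\theta\in[\theta_0,\theta_1]$. Therefore $\int e_n\,d\omega_\theta\to c/(\theta+\mu_0)^2$ uniformly. Finally, $\int(b-a_-)^{-1}d\omega_\theta=1/(\theta+\mu_0)$ by monotone convergence. □

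**Proof of Corollary 3.2.** This is the classical zigzag of steepest descent. In $A$-orthonormal coordinates, the error is proportional to $(1,\pm K^{-1/2})$. By Proposition 3.1(i), a nonzero direction is proportional to $(1,\pm kK^{-1/2})$ for some $k\in[K,\infty]$. The ray loss is the squared sine of the angle between the two vectors. It increases with $k$ and equals $\{(K-1)/(K+1)\}^2$ at $k=K$. In that case the new error is orthogonal to $(1,\pm K^{1/2})$, so it is proportional to $(1,\mp K^{-1/2})$. □

**Lemma B.1 (Averaging a fixed filter).** *Let $\phi$ be continuous, with $\phi(b)$ and $b\phi(b)$ bounded on $[0,\infty)$. If $q/\log m\to\infty$, then $\|q^{-1}\sum_jS_j^\top\phi(B_j)S_j-\eta_\phi(H)\|\to0$ in probability.*

*Proof.* The nonzero eigenvalues of $H^{1/2}S_j^\top\phi(B_j)S_jH^{1/2}$ are among the numbers $b_{jk}\phi(b_{jk})$. Each summand therefore has norm at most $\sup_b|b\phi(b)|/\theta_0$. By the matrix Hoeffding inequality (Tropp, 2012), the average is within $O_P(\sqrt{\log d/q})$ of its mean. Theorem A.1 identifies the mean. □

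The lemma applies to FT filters and to $\phi_x$.

## C Lower Bounds

The proof finds the spectral profiles that a lifted eigenvector can have, even after conditioning on all sketched eigenvalues. It then shows that no mixture of these profiles decays faster than $1/Q_x$.

Fix $0<x<x_\rho$. Choose $R>x$ so large that $\Pr\{\theta_1\|S\|^2>R\}\le e^{-(\rho+1)m}$ for large $m$. Since $I(x)>\rho$, Theorem A.2 and a union bound give
$$\Pr\{\text{all }b_{jk}\in[x,R]\}\to1. \tag{4}$$

### C.1 The joint law of one eigenvector and the spectrum

Write $H^{1/2}S^\top=\sum_k\sqrt{b_k}\,u_ky_k^\top$, with the singular triples in random order. Then $z_k=\sqrt{b_k}\,H^{-1/2}u_k$. Denote the first pair by $(b,u)$ and the other eigenvalues by $\xi\in\mathbb R^{m-1}$. Put $\Delta(b,\xi)=\prod_k|b-\xi_k|$.

Let $\Sigma_u$ be the inverse of the compression of $H^{-1}$ to $u^\perp$. By interlacing, its $i$th eigenvalue lies in $[h_i,h_{i+1}]$. Let $f_u$ be the density of the unordered eigenvalues of $X^\top X$, where $X$ has $m-1$ independent $N(0,\Sigma_u/m)$ columns. Define a probability measure on the unit sphere by
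$$\pi_b(du)=Z(b)^{-1}\exp\Big(-\frac{mb}2\,u^\top H^{-1}u\Big)(u^\top Hu)^{-(m-1)/2}\,du .$$

**Lemma C.1 (Factorization).** *The law of $(b,u,\xi)$ is*
$$w(b)\,\Delta(b,\xi)\,f_u(\xi)\;db\,\pi_b(du)\,d\xi, \tag{5}$$
*where $\sup_{b\le R}w(b)\le e^{O(m)}$.*

*Proof.* With respect to Lebesgue measure and Haar measure on frames, the singular value decomposition has density proportional to
$$\prod_kb_k^{(d-m-1)/2}\prod_{k<k'}|b_k-b_{k'}|\,\exp\Big(-\frac m2\sum_kb_k\,u_k^\top H^{-1}u_k\Big).$$
Fix $(b,u)$. The factors that involve only $k\ge2$ have the same form, for a $(d-1)\times(m-1)$ Gaussian matrix on $u^\perp$. Integrating out the remaining frame gives a constant times $(\det\Sigma_u)^{(m-1)/2}f_u(\xi)$. By Cramer's rule, $\det\Sigma_u=\det H/(u^\top Hu)$. This proves (5) with $w(b)\propto b^{(d-m-1)/2}Z(b)$.

For $b\le R$ and $b'\in[R+1,R+2]$, we have $w(b)\le e^{m(R+2)/(2\theta_0)}w(b')$. Also $\Delta(b',\xi)\ge1$ when $\max\xi\le R$, and that event has $f_u$-probability at least $1/2$. Since (5) has mass one, $\int_{R+1}^{R+2}w\le2$, and the bound follows. □

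### C.2 Conditioning on the spectrum

The *profile* of $u$ is the probability measure $p_u=\sum_iu_i^2\delta_{h_i}$. We metrize probability measures on $[\theta_0,\theta_1]$ by the Wasserstein distance $W_1$. Define
$$J_b(p)=\gamma\,\mathrm{KL}(\tau\,\|\,p)+b\int h^{-1}dp+\log\int h\,dp ,$$
$$\mathcal M=\{(b,p):b\in[x,R],\ p\text{ minimizes }J_b\}.$$
The first term of $J_b$ is lower semicontinuous and the others are jointly continuous, so $\mathcal M$ is compact. Let $\mathcal N$ be its projection on the second coordinate. For $\epsilon>0$, put $E=\{u:W_1(p_u,\mathcal N)\ge\epsilon\}$.

**Lemma C.2 (Conditional concentration).** *There is $c>0$ such that, for every fixed $N$ and all large $m$,*
$$\Pr\big\{b\in[x,R],\ \max\xi\le R,\ \Pr(u\in E\mid b,\xi)>e^{-cm}\big\}\le e^{-Nm}.$$

*Proof. Step 1: concentration under $\pi_b$.* For uniform $u$, the profile satisfies a large deviation principle at speed $m/2$ with rate $\gamma\,\mathrm{KL}(\tau\|p)$. This is the Dirichlet principle of Ganesh & O'Connell (2000), and we recall the argument.

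Partition $[\theta_0,\theta_1]$ into intervals whose cut points are not atoms of $\tau$ or $p$. If cell $a$ contains $n_a$ eigenvalues, the cell masses of $p_u$ are Dirichlet with parameters $n_a/2$. Stirling's formula gives their rate $\gamma\sum_a\tau_a\log(\tau_a/p_a)$. This sum increases to $\gamma\,\mathrm{KL}(\tau\|p)$ along refining partitions with vanishing mesh. For a fine partition, close cell masses imply closeness in $W_1$. For a fixed partition, closeness to $p$ in $W_1$ implies close cell masses. These two facts give the local lower and upper bounds, and compactness gives the full principle.

By Varadhan's lemma, the rate under $\pi_b$ is $J_b-\min J_b$. Thus $\pi_b(E)$ is exponentially small for each $b\in[x,R]$. Since $d\pi_b/d\pi_{b'}\le e^{m|b-b'|/\theta_0}$, a finite cover gives $c>0$ such that, for large $m$,
$$\sup_{b\in[x,R]}\pi_b(E)\le e^{-2cm}. \tag{6}$$

*Step 2: the other eigenvalues say little about $u$.* Fix an integer $n\ge2$. For centered normal densities $\varphi,\varphi'$ whose variance ratio $\varrho$ is close to one,
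$$\int\varphi^n(\varphi')^{1-n}=\varrho^{(1-n)/2}\{n-(n-1)\varrho\}^{-1/2}\le e^{C_n(\varrho-1)^2}.$$
The density $f_u$ depends only on the eigenvalues of $\Sigma_u$, so it is the image of a product Gaussian law under a map that does not depend on $u$. By (A4), $\max_i(h_{i+1}-h_i)\to0$. Interlacing and the data-processing inequality therefore give
$$\sup_{u,u'}\int f_u^nf_{u'}^{1-n}\le\exp\Big\{C_n'm\sum_i(h_{i+1}-h_i)^2\Big\}=e^{o(m)}. \tag{7}$$

*Step 3: Bayes' rule.* Fix $b\in[x,R]$ with $\pi_b(E)>0$. Put $\bar f=\int f_u\,\pi_b(du)$ and $\bar f_E=\int f_u\,\pi_b(du\mid E)$. By (5),
$$\Pr(u\in E\mid b,\xi)=\pi_b(E)\,\bar f_E(\xi)/\bar f(\xi).$$
By (6), this exceeds $e^{-cm}$ only where $\bar f_E/\bar f>e^{cm}$. Joint convexity of $(y,y')\mapsto y^n(y')^{1-n}$ and (7) give $\int\bar f_E^{\,n}\bar f^{\,1-n}\le e^{o(m)}$. By Markov's inequality, the set in question has $\bar f$-measure at most $e^{-ncm+o(m)}$.

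The density of $(b,\xi)$ is $w\Delta\bar f$. When $b\le R$ and $\max\xi\le R$, we have $w\Delta\le e^{Cm}$ with $C$ independent of $n$. Choosing $n$ with $nc>C+N$ proves the lemma. □

### C.3 The minimizing profiles

In this subsection $\kappa_\pm=\kappa_\pm(x)$.

**Lemma C.3 (Reciprocal quadratics).** *Let $(b,p)\in\mathcal M$ and $\bar h=\int h\,dp$. There is a monic quadratic $Q$, nonnegative on $[\theta_0,\theta_1]$ and depending continuously on $(b,p)$, such that*
$$Q(h)\,h^{-1}p=\gamma\bar h\,\tau .$$
*Moreover, $Q\ge Q_x$ on $[-\kappa_-,\theta_0]$, and*
$$\frac{Q(\theta)}{Q(\theta_0)}\le\frac{Q_x(\theta)}{Q_x(\theta_0)}\qquad(\theta_0\le\theta\le\theta_1). \tag{8}$$

*Proof. Step 1: the form of a minimizer.* Put $V(h)=b/h+h/\bar h$. The logarithm lies below its tangent at $\bar h$, so $p$ also minimizes $\gamma\,\mathrm{KL}(\tau\|p')+\int V\,dp'$.

Choose $\beta$ so that $W=V+\beta\ge0$ on $[\theta_0,\theta_1]$ and $\gamma\int W^{-1}d\tau\le1$, with equality unless $\min W=0$. This is possible because the integral decreases continuously to zero in $\beta$. Write $p'=f\tau+p'_\perp$ with $p'_\perp$ singular. Up to a constant, the functional equals
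$$\int(Wf-\gamma\log f)\,d\tau+\int W\,dp'_\perp .$$
This expression is smallest exactly when $f=\gamma/W$ and $p'_\perp$ is carried by $\{W=0\}$. By the choice of $\beta$, a probability measure of that form exists. Hence $Wp=\gamma\tau$. Integrating gives $\beta=\gamma-\int V\,dp$, which is continuous in $(b,p)$.

Set $Q(h)=\bar hhW(h)=h^2+\bar h\beta h+\bar hb$ and $\tilde p=p/(\bar hh)$. Then
$$Q\tilde p=\gamma\tau,\qquad\int h^2d\tilde p=1,\qquad Q(0)\int h\,d\tilde p=b . \tag{9}$$

*Step 2: the sign of $Q$ on the negative axis.* For $\kappa>0$, (9) gives
$$b+\ell(\kappa)=\int\Big\{Q(0)h+\kappa h^2-\frac{\kappa hQ(h)}{h+\kappa}\Big\}d\tilde p=Q(-\kappa)\int\frac{h^2}{h+\kappa}\,d\tilde p .$$
At $\kappa=\kappa_-$, the left side is $b-x\ge0$. The affine function $G=Q-Q_x$ therefore satisfies $G(-\kappa_-)\ge0$.

*Step 3: the two quadratics cross.* The divided difference of $\ell$ at $\kappa_\pm$ vanishes, which says that $\gamma\int h^2Q_x^{-1}d\tau=1$. By (9), $\gamma\int h^2Q^{-1}d\tau\le1$, with equality if $Q>0$ on $[\theta_0,\theta_1]$. So $G$ is neither negative throughout this interval nor positive throughout it, and it has a zero there.

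Together with Step 2, this shows that $G$ is nonincreasing and is nonnegative on $[-\kappa_-,\theta_0]$. Since $Q_x(\theta)\ge Q_x(\theta_0)$,
$$\frac{Q(\theta)}{Q(\theta_0)}\le\frac{Q_x(\theta)+G(\theta_0)}{Q_x(\theta_0)+G(\theta_0)}\le\frac{Q_x(\theta)}{Q_x(\theta_0)}.\qquad\square$$

Let $\mathcal C$ be the closed convex hull of $\mathcal N$. Let $K^\circ$ be the infimum of the numbers $K$ for which
$$c_*\tau\le\frac{h+\lambda}h\,\bar p\le Kc_*\tau\qquad\text{for some }\bar p\in\mathcal C\text{ and }c_*>0. \tag{10}$$
Comparing total masses gives $1/K\le c_*\le1+\lambda/\theta_0$. By compactness, the infimum is attained when it is finite.

**Lemma C.4 (Mixtures).** *We have $K^\circ\ge K(x)$. If $\kappa_->\lambda$, then also $K^\circ>1$.*

*Proof.* Suppose (10) holds. Write $\bar p=\int p\,d\Pi$ for a probability measure $\Pi$ on $\mathcal M$, and put $\eta(\theta)=\gamma\int\bar h\,Q(\theta)^{-1}d\Pi$. By Lemma C.3, $h^{-1}\bar p\ge\eta\tau$.

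The quadratics have bounded coefficients and satisfy $Q(\theta_0)\ge Q_x(\theta_0)>0$. On some interval $[\theta_0,\theta_0+\epsilon']$ they are therefore uniformly positive. On that interval $h^{-1}\bar p=\eta\tau$ and $\eta$ is continuous. The lower bound in (10) gives $(\theta_0+\lambda)\eta(\theta_0)\ge c_*$. The upper bound and (8) then give, for $\tau$-almost every $\theta$,
$$Kc_*\ge(\theta+\lambda)\eta(\theta)\ge c_*\,\frac{r_x(\theta)}{r_x(\theta_0)} .$$
By (A4), $K\ge K(x)$.

Now let $\kappa_->\lambda$. The quadratics are then uniformly positive on $[-\lambda,\theta_0]$, so $\eta$ is analytic in a complex neighborhood of this interval. If $K=1$, then $(\theta+\lambda)\eta(\theta)=c_*$ on $[\theta_0,\theta_0+\epsilon']$. Analytic continuation to $\theta=-\lambda$ gives $c_*=0$, a contradiction. □

### C.4 Proofs of Theorems 3.3(i) and 3.5(i)

Consider a nonzero rule (1). Rescale it so that $\sum c_{jk}b_{jk}=1$, which does not change $\mathcal K$. With $T=A^{1/2}MA^{1/2}$,
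$$\sum_iT_{ii}\,\delta_{h_i}=\frac{h+\lambda}h\,\hat p,\qquad\hat p=\sum_{j,k}c_{jk}b_{jk}\,p_{u_{jk}}. \tag{11}$$

Apply Lemma C.2 with $N>\rho$, and take a union bound over the $qm$ eigenvectors. By (4) and the independence of the workers, with probability tending to one,
$$\Pr(u_{jk}\in E\mid\text{all spectra})\le e^{-cm}\quad\text{for every }j,k .$$
The weights are functions of the spectra. On this event, $\sum c_{jk}b_{jk}\mathbf 1\{u_{jk}\in E\}$ therefore exceeds $\epsilon$ with conditional probability at most $e^{-cm}/\epsilon$. When it does not, $W_1(\hat p,\mathcal C)\le(1+\theta_1)\epsilon$. A further union bound covers $e^{o(m)}$ rules. As $\epsilon$ is arbitrary, $W_1(\hat p,\mathcal C)\to0$ in probability, uniformly over those rules.

Let $K<K^\circ$. Suppose that, along a subsequence, one of the rules has $\mathcal K(M)\le K$ with probability bounded away from zero. We can then choose realizations with $\mathcal K(M)\le K$ and, along a further subsequence, $\hat p\to\bar p\in\mathcal C$. For these realizations $\max_iT_{ii}\le K\min_iT_{ii}$. Passing to the limit in (11) gives (10), with $c_*$ a limit point of $d\min_iT_{ii}$. This contradicts $K<K^\circ$.

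Hence $\mathcal K(M)>K$ with probability tending to one, for every $K<K^\circ$. Lemma C.4 and the limit $x\uparrow x_\rho$ prove Theorem 3.3(i). If $\rho<\rho_*$, we may choose $x\in(-\ell(\lambda),x_\rho)$. Then $\kappa_-(x)>\lambda$ and $K^\circ>1$, which proves Theorem 3.5(i). □

## D Upper Bounds

### D.1 Proof of Theorem 4.1

On $[a_-,\infty)$ we have $\phi_x(b)=1/(b-x)$. Its response is $v(x)/\{1+\theta v(x)\}=1/(\theta+\kappa_+)$, and Lemma B.1 proves the first claim.

For the second claim, consider one worker with eigenvalues $b_1<b_2<\cdots$ and bottom lifted eigenvector $z$. Put $\sigma=t/m$ and $Y=e^{-tb_1}/\mathbb Ee^{-tb_1}$. Let $\widetilde{\Pr}$ be the law with density $Y$.

*Step 1: the tilted spectrum.* By (2), $I$ is strictly convex and $I'(x)=-\sigma$. Theorem A.2 and Varadhan's lemma give
$$\mathbb Ee^{-tb_1}=e^{-m\{I(x)+\sigma x\}+o(m)},\qquad\widetilde{\Pr}\{|b_1-x|>\epsilon\}\le e^{-c_\epsilon m} \tag{12}$$
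for every $\epsilon>0$ and large $m$. By Gaussian concentration, the average of a Lipschitz function of the singular values of $H^{1/2}S^\top$ deviates from its mean by a fixed amount with probability $e^{-\Omega(m^2)}$. Since $Y\le e^{O(m)}$, the spectral distribution still converges to $\mu_B$ under $\widetilde{\Pr}$.

*Step 2: the smallest eigenvalue is isolated.* Fix $\epsilon\in(0,x)$ with $x+2\epsilon<a_-$, and use the notation of Lemma C.1. For $|b-x|\le\epsilon$, put
$$\Gamma=\sum_k\log\max(|b-\xi_k|,\epsilon),\qquad\mathcal G=\{\min\xi\ge x+2\epsilon\}.$$
Then $\Delta\le e^\Gamma$, with equality on $\mathcal G$. By Theorem A.2 and interlacing, $\mathcal G^c$ has $f_u$-probability at most $e^{-cm}$, uniformly in $u$.

The map $y\mapsto\log\max(|b-y^2|,\epsilon)$ is Lipschitz. By Mirsky's inequality for singular values, $\Gamma$ is an $O(1)$-Lipschitz function of the standard Gaussian variables that generate $X$. Writing $\mathbb E_u$ for expectation under $f_u$, Gaussian concentration and Cauchy–Schwarz give
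$$\mathbb E_u[\Delta;\mathcal G^c]\le Ce^{-cm/2}e^{\mathbb E_u\Gamma}\le C'e^{-cm/2}\,\mathbb E_u[\Delta;\mathcal G].$$
Integrate against $m\,e^{-tb}w(b)\,db\,\pi_b(du)$ over $|b-x|\le\epsilon$. On $\mathcal G$ the marked eigenvalue is the smallest, so (5) gives
$$\mathbb E\big[e^{-tb_1};\ |b_1-x|\le\epsilon,\ b_2<x+2\epsilon\big]\le C'e^{-cm/2}\,\mathbb Ee^{-tb_1}.$$
With (12), this shows that $\widetilde{\Pr}\{b_2\ge x+2\epsilon\}\to1$.

*Step 3: one coordinate of the eigenvector.* Take any sequence of indices with $h_i\to\theta$. Write $B=B'+h_i\mathbf s\mathbf s^\top$, where $\mathbf s=Se_i$ is independent of $B'$. Let $(b_k',y_k')$ be the eigenpairs of $B'$, and let $\mathbb E'$ denote expectation under the law tilted by $e^{-tb_1'}$. Deleting one eigenvalue preserves the assumptions, so Steps 1–2 apply to $B'$ under this law. The variables $\chi_k=\sqrt m\,\mathbf s^\top y_k'$ are still iid standard normal and independent of $B'$.

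Put $\delta=m(b_1-b_1')$ and $G_n=m^{-1}\sum_{k\ge2}\chi_k^2/(b_k'-b_1)^n$. The Rayleigh quotient at $y_1'$ gives $0\le\delta\le h_i\chi_1^2$. The eigenvalue $b_1$ solves $1+h_i\mathbf s^\top(B'-b_1)^{-1}\mathbf s=0$, and its eigenvector is proportional to $(B'-b_1)^{-1}\mathbf s$. Hence
$$\delta=\frac{h_i\chi_1^2}{1+h_iG_1},\qquad mz_i^2=\frac{h_i^{-2}}{\chi_1^2/\delta^2+G_2/m}\le\chi_1^2 .$$
By Steps 1–2 and the law of large numbers, $G_1\to v(x)=1/\kappa_+$ in probability and $G_2=O_P(1)$. Abbreviate $v=v(x)$. Dominated convergence and the identity $\mathbb E[\chi^2e^{-a\chi^2}]/\mathbb Ee^{-a\chi^2}=1/(1+2a)$ give
$$\widetilde{\mathbb E}[mz_i^2]=\frac{\mathbb E'[e^{-\sigma\delta}mz_i^2]}{\mathbb E'[e^{-\sigma\delta}]}\longrightarrow\frac1{(1+\theta v)\{1+\theta(v+2\sigma)\}}=\frac{\kappa_-\kappa_+}{Q_x(\theta)} .$$
The last equality uses $v+2\sigma=1/\kappa_-$.

Changing the sign of a column of $S$ leaves $B$ unchanged, so $\widetilde{\mathbb E}[zz^\top]$ is diagonal. The sequence of indices was arbitrary, and $2\sigma\kappa_-\kappa_+=\kappa_+-\kappa_-$. Therefore
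$$\big\|2t\,\mathbb E[Yzz^\top]-\{(H+\kappa_-I)^{-1}-(H+\kappa_+I)^{-1}\}\big\|\to0. \tag{13}$$

*Step 4: finitely many workers.* Choose $\epsilon>0$ with $I(x)+\sigma\epsilon<\liminf m^{-1}\log q$, and let $F=\{|b_1-x|\le\epsilon\}$. We have $\|z\|^2\le b_1/\theta_0$. Because the tilt is decreasing in $b_1$, we also have $\widetilde{\mathbb E}b_1^2\le\mathbb Eb_1^2=O(1)$. So (12) and Cauchy–Schwarz give
$$\mathbb E\big[Y(1+t\|z\|^2);F^c\big]\to0 .$$
On $F$, we have $Y\le e^{m\{I(x)+\sigma\epsilon\}+o(m)}$. Since $\mathbb EY=1$,
$$\mathbb E\big[Y^2(1+t\|z\|^2)^2;F\big]=o(q).$$
Apply Markov's inequality to the contribution of $F^c$, and Chebyshev's inequality in Frobenius norm to that of $F$. This gives
$$\frac1q\sum_jY_j\to1,\qquad\Big\|\frac{2t}q\sum_jY_jz_{j1}z_{j1}^\top-2t\,\mathbb E[Yzz^\top]\Big\|\to0$$
in probability. Together with (13), this proves the second claim. □

### D.2 Proofs of the remaining statements

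**Proof of Theorem 3.5(ii).** If $\rho>\rho_*$, apply Theorem 4.1 at $x=-\ell(\lambda)$, where $\kappa_-=\lambda$. If $\rho=\rho_*$, that theorem applies to every $x\in(-\ell(\lambda),a_-)$. Let $x$ decrease to $-\ell(\lambda)$ sufficiently slowly with $d$. □

**Proof of Theorem 3.3(ii).** The case $\rho\ge\rho_*$ follows from Theorem 3.5(ii), since $K(x_\rho)\ge1$. Let $\rho<\rho_*$ and $x=x_\rho$, so that $\lambda<\kappa_-\le\kappa_+$.

*Step 1: attainable responses.* For $c_1,c_2\ge0$, put
$$\eta(\theta)=\frac{c_1}{\theta+\kappa_+}+\frac{c_2}{Q_x(\theta)}.$$
There are positive rules with $\|M-\eta(H)\|\to0$ in probability. For $\rho>0$, combine the two operators of Theorem 4.1 at a point $x'>x$, and let $x'\downarrow x$ slowly. For $\rho=0$, use Proposition 3.1(ii) and Lemma B.1 with slowly varying FT parameters and a deterministic rescaling. In both cases, $\mathcal K(M)$ tends to the ratio of the maximum to the minimum of $r(\theta)=(\theta+\lambda)\eta(\theta)$ on $[\theta_0,\theta_1]$.

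*Step 2: the additive bound.* Take $c_1=1$, and choose $c_2$ so that $r(\theta_0)=1$. Then $c_2>0$, because $\kappa_+>\lambda$. Direct calculation gives the two expressions
$$r(\theta)=1+\frac{(\kappa_--\lambda)(\kappa_+-\lambda)(\theta-\theta_0)}{(\theta_0+\lambda)Q_x(\theta)}=\frac{r_x(\theta)}{r_x(\theta_0)}+\frac{(\theta+\lambda)(\theta-\theta_0)}{Q_x(\theta)} .$$
The first shows that $r\ge1$, and the second shows that $r\le K(x)+1$.

*Step 3: the exact case.* Take $c_1=0$ and $c_2=1$, so that $r=r_x$. With $y=\theta+\lambda$,
$$\frac1{r_x}=y+(\kappa_-+\kappa_+-2\lambda)+\frac{(\kappa_--\lambda)(\kappa_+-\lambda)}y$$
is convex. The minimum of $r_x$ is therefore at an end of the interval. If $r_x(\theta_1)\ge r_x(\theta_0)$, the ratio equals $K(x)$. □

**Proof of Corollary 3.4.** Put $s_i=s(\theta_i)$. Since $r_{a_-}=s(1-s)/(\mu_0-\lambda)$,
$$K(a_-)=\max_{s_0\le s\le s_1}\frac{s(1-s)}{s_0(1-s_0)} .$$
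If $s_1\ge2s_0$, the choice $s=s_1/2$ gives $K(a_-)>s_1/(4s_0)=K_{\rm end}/4$. Otherwise $K_{\rm end}<2$, and the same strict inequality follows from $K(a_-)\ge1$. Theorem 3.3(i) now gives the lower bound.

For sharpness, take $\gamma=2$, $\lambda=1/\Lambda$, and $\tau$ log-uniform on $[1/\Lambda,\Lambda]$. For fixed $\kappa$, as $\Lambda\to\infty$,
$$D_2(\kappa)=\frac{\log\Lambda-\log\kappa-1+o(1)}{\log\Lambda}.$$
Thus $\mu_0\to1/e$, $s_0\to0$ and $s_1\to1$. For large $\Lambda$ we have $K(a_-)=1/\{4s_0(1-s_0)\}$, so $K_{\rm end}/\{K(a_-)+1\}\to4$. By Theorem 3.3(ii), FT with $q=m$ workers achieves $\mathcal K\le K(a_-)+1+o_P(1)$. □

### D.3 Scope

The results are proportional limits for Gaussian sketches. They do not cover:

- fixed small $m$, such as $m=16$ in the experiments of Anonymous (2026), whose 1.8- to 4.3-fold iteration gains also concern particular gradients;
- spectra with gaps or outliers, except in Section 3.1;
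- weights computed from the lifted eigenvectors or their Hessian products, other than through selection among $e^{o(m)}$ rules;
- servers that pool the sketches, or outer iterations that use momentum or non-greedy schedules.

When $\rho<\rho_*$ and $r_{x_\rho}(\theta_1)<r_{x_\rho}(\theta_0)$, the optimal condition number is determined here only to within an additive one.
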